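# Closed-loop Reference Models with Observer Feedback: Instability under White Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that white measurement noise can make the observer-based adaptive controller of Gibson, Annaswamy and Lavretsky diverge exponentially with probability one, although its parameters are projected and the plant has no unmodeled dynamics. Let $\gamma$ be the adaptation gain, $\varsigma^2$ the noise intensity and $\vartheta$ the projection radius. Every unstable plant without imaginary poles diverges when $\gamma\varsigma^2/\vartheta^2$ exceeds an explicit constant that is independent of the Luenberger gain. Below a second explicit constant, the state is mean-square bounded if the Luenberger gain is large enough. For unstable first-order plants and such gains, we find the threshold and the rate of divergence exactly.

## I. Introduction

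Disturbances and unmodeled dynamics can destabilize an adaptive system that is globally stable in the ideal case [2]. A standard remedy is to project the adaptive parameters onto a known compact set [3], [4]. Projection does not prevent bursting [5], but it is expected to keep all signals bounded when the plant is modeled correctly.

A *Closed-loop Reference Model* (CRM) receives the model following error through a Luenberger gain $\ell$, so that adaptation can be fast without being oscillatory [1], [6], [7]. Gibson, Annaswamy and Lavretsky [1] joined a CRM to combined direct and indirect adaptation [8]. In the resulting controller, CMRAC–CO, an observer state replaces the noisy measurement in the control input and in the regressor.

Their noise theorem gives boundedness for every adaptation gain once $\ell$ is large enough. It takes the noise to be bounded and deterministic, a restriction presented as a matter of exposition. Since the observer is there to filter noise, one would expect the theorem to extend to white noise. This paper shows that it does not, and determines up to plant-dependent constants the range of gains in which it does.

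The closest stochastic analysis is by Lekang and Lamperski [9]. They model a projected adaptive law by a reflected diffusion and prove convergence to a stationary distribution. Their noise has constant covariance, whereas measurement noise is multiplied by the regressor. Mean-square stability is also known for normalized discrete-time laws [10]. The mechanism found here is related to gain reduction by dither [11] and to noise-induced tracking errors in anti-windup loops [12]. We know of no earlier result in which measurement noise alone causes exponential divergence of a projected Lyapunov-based adaptive controller. The proofs use perturbed test functions [13], fluid limits [14], and the absence of bounded solutions as a source of hyperbolicity [15].

The contributions are:

1. a deterministic, non-adaptive system that decides between mean-square boundedness and almost sure divergence, except when it has a nonzero solution bounded for all time;
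2. explicit stability and instability bounds that are uniform in $\ell$ and have sharp numerical factors, the first for sufficiently large $\ell$ and the second for unstable plants without imaginary poles;
3. the exact threshold and growth rate for unstable first-order plants, when $\ell$ exceeds the plant pole;
4. an open-loop stable plant that is destabilized.

Section II describes the controller and its white-noise limit. Section III gives the general results, and Section IV the exact thresholds. Section V comments on tuning, and Section VI concludes.

## II. The CMRAC–CO Adaptive System

Let the plant and measurement be
$$\dot x=A_px+bu,\qquad y=x+\nu,\tag{1}$$
where $x\in\mathbb R^n$, $u$ is scalar, $b\neq0$ is known, $A_p$ is unknown and $\nu$ is noise. The command $r$ is deterministic and piecewise continuous, with $|r|\le r_0$. Norms are Euclidean unless marked.

**Assumption 1.** $A_m=A_p+b\theta^{*T}$, where $A_m$ is a known Hurwitz matrix and $\|\theta^*\|\le\vartheta$ for a known $\vartheta>0$.

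Assumption 1 is in force throughout. Fix $\ell,\gamma>0$ and $\eta\ge0$, and define
$$\bar A_m=A_m-\ell I,\qquad \bar A_m^TP+P\bar A_m=-I,\qquad c=Pb.$$
The controller of [1, Section VII] is
$$\begin{aligned}
u&=\theta^Tx_o+r,\\
\dot x_m&=A_mx_m+br+\ell(y-x_m),\\
\dot x_o&=(A_m-b\hat\theta^T)x_o+bu+\ell(y-x_o),\\
\dot\theta&=\operatorname{Proj}\big(\theta,-\gamma x_oc^T(y-x_m)\big)-\eta(\theta-\hat\theta),\\
\dot{\hat\theta}&=\operatorname{Proj}\big(\hat\theta,-\gamma x_oc^T(y-x_o)\big)+\eta(\theta-\hat\theta).
\end{aligned}\tag{2}$$
For some $\theta_{\max}>\vartheta$, the projection is
$$\operatorname{Proj}(\theta,v)=v-f(\theta)_+\frac{(\theta^Tv)_+}{\|\theta\|^2}\,\theta,\qquad f(\theta)=\frac{\|\theta\|^2-\vartheta^2}{\theta_{\max}^2-\vartheta^2}.$$
Initial conditions are deterministic, with $\|\theta(0)\|,\|\hat\theta(0)\|\le\vartheta$. Both parameters then stay in the ball of radius $\theta_{\max}$ [1, Appendix A]. We write
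$$X=(x,x_o),\qquad e=x-x_o,\qquad \zeta=x_o-x_m,\qquad \epsilon=\theta-\hat\theta.$$

### A. Bounded Noise

**Assumption 2.** $4\|c\|\|\theta^*\|\le1$.

This holds for all large $\ell$ and follows from the gain condition $\ell\ge\ell''$ of [1]. It is used only where stated.

The proof in [1] includes noise in the error equations only. An implementation has access only to $y$, so noise also enters the update laws, as in (2). Boundedness survives this.

**Proposition 1.** *Under Assumption 2, for every $\gamma>0$ and every initial condition there are $C,\alpha_0>0$, independent of $\nu$, such that*
$$\|X(t)\|^2\le C+C\int_0^t\exp(-\alpha_0(t-s))\,\|\nu(s)\|^2ds.$$

*Proof.* See Appendix A.

### B. White Noise

Let $W$ be a standard Brownian motion in $\mathbb R^n$, and let $W_h$ be its piecewise linear interpolation with step $h$. For $\varsigma>0$, the signal $\nu_h=\varsigma\dot W_h$ is sampled and held Gaussian noise. Its *intensity*, the variance of a component times the hold time, is $\varsigma^2$.

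As $h\to0$, the system (1)–(2) becomes the Itô equation
$$\begin{aligned}
dx&=(A_px+b\theta^Tx_o+br)\,dt,\\
dx_o&=(A_mx_o+\ell e+b\epsilon^Tx_o+br)\,dt+\ell\varsigma\,dW,\\
d\zeta&=(\bar A_m\zeta+b\epsilon^Tx_o)\,dt,\\
d\theta&=dZ-(\gamma x_oc^T\zeta+\eta\epsilon)\,dt-\theta\,dK,\\
d\hat\theta&=dZ+\eta\epsilon\,dt-\hat\theta\,d\hat K,\\
dZ&=-\gamma x_oc^T(e\,dt+\varsigma\,dW)-\tfrac12\gamma\ell\varsigma^2c\,dt.
\end{aligned}\tag{3}$$
Here $\|\theta\|,\|\hat\theta\|\le\vartheta$. The processes $K$ and $\hat K$ are continuous and nondecreasing, and each increases only when its parameter has norm $\vartheta$.

Equations with Lipschitz coefficients and normal reflection in a bounded convex domain have unique strong solutions [16]. The drift of $(X,\zeta)$ grows linearly, so localization gives a unique global solution of (3).

**Theorem 2.** *Fix $\theta_{\max}>\vartheta$. As $h=2^{-k}\to0$, the solution of (1)–(2) with $\nu=\nu_h$ converges in law, uniformly on bounded time intervals, to the solution of (3).*

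*Proof.* See Appendix B.

**Remark 1.** Such limits are known for exact reflection [17]. The additional point here is that the parameters do not enter the layer $\vartheta<\|\theta\|\le\theta_{\max}$ in the limit.

## III. Stability and Instability under White Noise

### A. The Averaged System

Define the *noise number* $\mu$, the gain $g$ and the Langevin function $\Lambda$ by
$$\mu=\frac{\gamma\varsigma^2}{\vartheta^2},\qquad g=\frac{2}{3\mu\|c\|^2},\qquad \Lambda(w)=\coth w-\frac1w.\tag{4}$$
The function $\Lambda$ is odd and increases from $-1$ to $1$. The ratio $\Lambda(w)/w=\sum_{k\ge1}2/(w^2+k^2\pi^2)$ decreases in $|w|$ from the value $1/3$.

The *averaged system* is
$$\begin{gathered}
\dot x=A_px+b\bar u,\qquad \dot x_o=A_mx_o+\ell e,\\
\bar u=-\vartheta\|x_o\|\Lambda(w),\qquad w=\frac{3g\,c^Te}{\vartheta\|x_o\|},
\end{gathered}\tag{5}$$
with $\bar u=0$ when $x_o=0$. Note that $|\bar u|\le g|c^Te|$.

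Write (5) as $\dot X=F(X)$, with flow $\Phi_t$. The field $F$ is positively homogeneous of degree one. It is globally Lipschitz because $\Lambda'$ and $\Lambda-w\Lambda'$ are bounded.

**Remark 2.** Informally, when $x_o$ is large, $p=\theta^Tx_o/(\vartheta\|x_o\|)$ is a fast diffusion on $[-1,1]$ with generator
$$\frac{\gamma\|x_o\|^2}{3g}\,\big(\partial_p^2-w\,\partial_p\big).\tag{6}$$
Its stationary density is proportional to $\exp(-wp)$ and has mean $-\Lambda(w)$. Scaling the state leaves $w$ unchanged. Thus a larger state makes the parameter move faster but does not make it more accurate. The next lemma makes this precise.

**Lemma 3.** *For all $T,\delta>0$, the solution of (3) satisfies*
$$\sup_{0\le t\le T}\|X(t)-\Phi_tX(0)\|\le\delta\|X(0)\|+\Xi,\qquad \mathbb E\,\Xi^2\le C.$$
*The constant $C$ is uniform over all commands with $|r|\le r_0$ and all initial conditions with $\zeta(0)$ in a given bounded set.*

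*Proof.* See Appendix C.

### B. Boundedness and Divergence

**Definition 1.** A system $\dot X=F(X)$ is *stable* if all solutions tend to zero. It is *unstable* if it is not stable and has no nonzero solution bounded on all of $\mathbb R$.

**Definition 2.** The system (3) is *mean-square bounded* if $\sup_t\mathbb E\|X(t)\|^2<\infty$. It *diverges* if, with probability one,
$$\liminf_{t\to\infty}\frac1t\log\|X(t)\|>0\quad\text{and}\quad\limsup_{t\to\infty}\frac1t\log\|x(t)\|>0.$$
Each property is required for every initial condition and every command, including $X(0)=0$ and $r\equiv0$.

**Theorem 4.** *If (5) is stable, then (3) is mean-square bounded. If (5) is unstable, then (3) diverges.*

*Proof.* See Appendix D.

**Corollary 5.** *If (5) is unstable, then the original system (1)–(2) with $\nu=\nu_h$ satisfies, for every $R$,*
$$\mathbb P\big(\sup_t\|x(t)\|>R\big)\to1\quad\text{as }h=2^{-k}\to0.$$

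*Proof.* By Theorem 4, the open set of paths $\{\max_{t\le T}\|x(t)\|>R\}$ has probability close to one under (3) when $T$ is large. Apply Theorem 2. ∎

Hence the noise amplitude in Proposition 1 cannot be replaced by the noise intensity.

### C. Bounds on the Free Design Parameters

Let $m=\sup_{t\ge0}\|\exp(A_mt)\|$ and $\beta=\sup_\omega\|(j\omega I-A_m)^{-1}\|$. Define
$$\mu_-=\frac{2}{(m^2\beta\|b\|\|\theta^*\|)^2},\qquad 
\mu_+=\frac43\sup_\omega\left|\frac{\det(j\omega I-A_m)}{\det(j\omega I-A_p)}\right|.\tag{7}$$
Neither number depends on $\ell,\gamma,\eta,\vartheta$ or $\varsigma$.

**Theorem 6.**

*(i) If Assumption 2 holds and $\mu<\mu_-$, then (3) is mean-square bounded.*

*(ii) Suppose $A_p$ has no eigenvalue on the imaginary axis and $\mu>\mu_+$. Then, for every $\ell>0$ and $\eta\ge0$, the system (3) diverges if $A_p$ is not Hurwitz, and is mean-square bounded if $A_p$ is Hurwitz.*

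*Proof.* See Appendix E.

Above $\mu_+$, the adaptive system therefore has the stability type of the uncontrolled plant.

## IV. Exact Thresholds

### A. First-order Plants

**Theorem 7.** *Let $n=1$, $b=1$, $A_p=a>0$, $A_m=-\sigma$ and $\ell>a$. Define*
$$q=\frac{a(\sigma+\ell)}{\ell\vartheta}\in(0,1),\qquad \mu^*=\frac{4\sigma}{a}\,\frac{q}{\Lambda^{-1}(q)}.$$
*If $\mu<\mu^*$, then (3) is mean-square bounded. If $\mu>\mu^*$, then with probability one*
$$\lim_{t\to\infty}\frac1t\log|x(t)|=\lambda^*,$$
*where $\lambda^*\in(0,a)$ is the unique positive zero of*
$$Q(\lambda)=(\lambda-a)(\lambda+\sigma+\ell)+\ell\vartheta\,\Lambda\!\left(\frac{4(\sigma+\ell)(\lambda+\sigma)}{\mu\vartheta\ell}\right).\tag{8}$$

*Proof.* See Appendix F.

As $\mu\to\infty$, the rate $\lambda^*$ tends to the open-loop pole $a$.

**Remark 3.** Neither numerical factor in (7) can be improved.

- If $a\le\sigma$, then $\mu_+=4\sigma/(3a)$. Since $\Lambda^{-1}(q)\sim3q$ as $q\to0$, we have $\mu^*\to\mu_+$ as $\vartheta\to\infty$.
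- If $\vartheta=a+\sigma$ and $\ell=2a+\sigma$, then Assumption 2 holds, $q=2a/(2a+\sigma)$ and $\mu_-=2\sigma^2/(a+\sigma)^2$. Since $\Lambda^{-1}(q)\sim1/(1-q)$ as $q\to1$, we have $\mu^*/\mu_-\to1$ as $a/\sigma\to\infty$.

**Remark 4.** The noise study in [1] uses $a=\sigma=1$ and $\gamma=100$. With $\ell=10$ and $\vartheta=2$, these values give $\mu^*\approx1.06$, so divergence begins at $\varsigma\approx0.21$. The noise in that study has $\varsigma\le0.01$, which is consistent with the good behavior reported there.

### B. Higher-order Plants with a Large Projection Radius

Setting $\bar u=-gc^Te$ in (5) gives the linear system with matrix
$$\mathcal M(g)=\begin{bmatrix}A_p-gbc^T&gbc^T\\ \ell I&\bar A_m\end{bmatrix}.$$

**Theorem 8.** *Fix the plant, $A_m$, $\ell$ and $\mu$, and suppose $\mathcal M(g)$ has no eigenvalue on the imaginary axis. For all sufficiently large $\vartheta$, with $\gamma\varsigma^2=\mu\vartheta^2$, the system (3) is mean-square bounded if $\mathcal M(g)$ is Hurwitz and diverges otherwise.*

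*Proof.* See Appendix G.

In (5) we have $\dot e=\bar A_me+b(\bar u-\theta^{*T}x)$. The transfer function from $\bar u$ to $c^Te$ is therefore
$$G(s)=H(s)\,\frac{\det(sI-A_m)}{\det(sI-A_p)},\qquad H(s)=c^T(sI-\bar A_m)^{-1}b.\tag{9}$$
The characteristic polynomial of $\mathcal M(g)$ is $\det(sI-A_p)\det(sI-\bar A_m)(1+gG(s))$.

### C. A Stable Plant That Is Destabilized

Let $b=(0,0,1)^T$, and let $A_p$ and $A_m$ be the companion matrices of $(s+1)^3$ and $(s+25)^3$. As $\ell\to\infty$, we have $2\ell P\to I$, so $gH(s)\to4/(3\mu)$ locally uniformly. For $\mu=500/3$, the equation $1+gG(s)=0$ becomes in the limit
$$125(s+1)^3+(s+25)^3=18(s+5)(7s^2-10s+175)=0.$$
This has two roots with positive real part. By Rouché's theorem, we can fix $\ell$ so large that Assumption 2 holds and $\mathcal M(g)$ has an eigenvalue with positive real part.

Since $G$ has relative degree one, $G(j\omega)$ is real at only finitely many $\omega$. An arbitrarily small change of $\mu$ therefore removes any imaginary eigenvalue, and Theorem 8 gives divergence for large $\vartheta$.

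By Theorem 6, the same controller is mean-square bounded under both weak noise and very strong noise. For higher-order plants, stability need not be monotone in the noise intensity.

## V. Comments on Tuning

Consider an unstable plant without imaginary poles and a fixed $\varsigma>0$.

*Adaptation gain.* Avoiding divergence requires $\gamma\le\mu_+\vartheta^2/\varsigma^2$. The parametric term in the residual bound of [1] for $\|e\|^2$ is at least $16\ell\vartheta^2/\gamma$. It cannot be tuned below $16\ell\varsigma^2/\mu_+$ without causing divergence.

*Luenberger gain.* For the direct CRM controller, [1] suggests increasing $\gamma$ and $\ell$ together at a constant effective learning rate. For CMRAC–CO with a fixed projection radius, this rule eventually causes divergence, however weak the white noise is.

*Projection radius.* Sharper prior knowledge can be harmful. Suppose Assumption 2 holds and $\gamma\varsigma^2>\mu_+\|\theta^*\|^2$. The tight radius $\vartheta=\|\theta^*\|$ then gives divergence, while every admissible radius $\vartheta>\varsigma\sqrt{\gamma/\mu_-}$ gives mean-square boundedness.

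## VI. Conclusion

The restriction on the noise in the CMRAC–CO robustness theorem of [1] is essential. For unstable plants without imaginary poles and under Assumption 2, the admissible adaptation gain under white noise is of exact order $\vartheta^2/\varsigma^2$, uniformly in the Luenberger gain. For first-order plants the threshold is explicit. The results do not decide the case where (5) has a nonzero solution bounded on $\mathbb R$, which includes $\mu=\mu^*$ in Theorem 7.

## Appendix A: Proof of Proposition 1

Put $e_m=x-x_m$, $\tilde\theta=\theta-\theta^*$ and $\bar\theta=\hat\theta-\theta^*$. Then
$$\begin{aligned}
\dot e_m&=\bar A_me_m+b\tilde\theta^Tx_o-b\theta^{*T}e-\ell\nu,\\
\dot e&=\bar A_me+b\bar\theta^Tx_o-b\theta^{*T}e-\ell\nu.
\end{aligned}$$
As in [1], let $V=e_m^TPe_m+e^TPe+(\|\tilde\theta\|^2+\|\bar\theta\|^2)/\gamma$. The projection and coupling terms contribute nonpositively to $\dot V$, and the parameters are bounded. Assumption 2 gives
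$$\dot V\le-\tfrac14(\|e_m\|^2+\|e\|^2)+C\|\nu\|\big(\|e_m\|+\|e\|+\|x_o\|\big).$$
We also have $x_o=x_m+e_m-e$ and $\dot x_m=A_mx_m+br+\ell(e_m+\nu)$.

Add to $V$ a small multiple of $x_m^TP_0x_m$, where $A_m^TP_0+P_0A_m=-I$. By Young's inequality, the sum $\tilde V$ satisfies $\dot{\tilde V}\le-\alpha_0\tilde V+C(1+\|\nu\|^2)$. Integration proves the claim. ∎

## Appendix B: Proof of Theorem 2

Work on $[0,T]$, and let $\Delta$ denote an increment over $[t,t+\tau]$. Write $\mathbb W_{t,\tau}=\int_t^{t+\tau}(W(s)-W(t))\circ dW(s)^T$ for the Stratonovich iterated integral. The following hold almost surely.

- **(W1)** $\Delta W=O(\tau^{2/5})$ and $\mathbb W_{t,\tau}=O(\tau^{4/5})$, uniformly in $t$. Along $h=2^{-k}$, the path $W_h$ and its iterated integrals converge uniformly to $W$ and $\mathbb W$ [18, Chapter 3].
- **(W2)** $c^TW$ has infinite variation on every interval.
- **(W3)** For almost every $t$, and for all $\xi\ne0$, $\limsup_{\tau\downarrow0}\tau^{-4/5}|\xi^T\Delta W|=\infty$.

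Property (W3) is the "true roughness" of [18, Chapter 6]. For fixed $t$, scaling and Blumenthal's zero–one law show that $\tau^{-1/2}\Delta W$ visits every open ball at arbitrarily small $\tau$. Fubini's theorem then gives (W3). In Steps 1 and 2 we fix a path with these three properties.

*Step 1: a priori bounds.* The parameters are bounded. By Gronwall's inequality, $x_h$, $\zeta_h$ and $x_{o,h}-\ell\varsigma W_h$ are Lipschitz uniformly in $h$.

Let $\theta_h$ be either parameter, and let $v_h$ be the second argument of its projection. Then
$$\dot\theta_h=\dot Y_h-\theta_h\dot K_h,\qquad \dot K_h=f(\theta_h)_+\frac{(\theta_h^Tv_h)_+}{\|\theta_h\|^2},$$
where both $v_h$ and $\dot Y_h$ equal $-\gamma\varsigma x_{o,h}c^T\dot W_h+O(1)$. Integrating the Lipschitz part of $x_{o,h}$ by parts gives
$$\Delta Y_h=-\gamma\varsigma x_{o,h}(t)c^T\Delta W_h-\gamma\ell\varsigma^2\int_t^{t+\tau}(W_h-W_h(t))\,c^TdW_h+O(\tau).\tag{10}$$
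By (W1), the $Y_h$ have a common modulus of continuity $\kappa$.

For $s<t$, variation of constants gives
$$\theta_h(t)=\exp(K_h(s)-K_h(t))\,\theta_h(s)+\int_s^t\exp(K_h(\cdot)-K_h(t))\,dY_h.$$
The integrand increases to $1$, so the integral is a convex combination of increments of $Y_h$. Hence
$$\|\theta_h(t)\|\le\exp(K_h(s)-K_h(t))\|\theta_h(s)\|+\kappa(t-s).\tag{11}$$
Suppose $K_h(t)>K_h(s)$ and $\kappa(t-s)<\vartheta$. Apply (11) at the last time in $[s,t]$ at which $\|\theta_h\|\ge\vartheta$. This gives
$$\exp(K_h(t)-K_h(s))\le\frac{\|\theta_h(s)\|}{\vartheta-\kappa(t-s)}.\tag{12}$$
In particular, $K_h(T)$ is bounded in $h$.

*Step 2: the layer is not used.* We claim that $\limsup_{h\to0}\max_t\|\theta_h(t)\|\le\vartheta$.

Suppose not. By (11) and $\|\theta_h(0)\|\le\vartheta$, there are $\delta>0$, an open interval $I$ and a subsequence such that $\|\theta_h\|\ge\vartheta+\delta$ on $I$. By the theorems of Arzelà–Ascoli and Helly, we may assume that $x_{o,h}$ and $Y_h$ converge uniformly and that $K_h$ and $\theta_h$ converge pointwise. The limits satisfy $\|\Delta\theta-\Delta Y\|\le\theta_{\max}\Delta K$.

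On $I$, the function $f(\theta_h)$ is bounded away from zero. Thus $\int_I(\theta_h^Tv_h)_+\le CK_h(T)$. Since $\frac12\frac{d}{dt}\|\theta_h\|^2\le\theta_h^Tv_h+C$, the negative part also has bounded integral. Therefore
$$\sup_h\int_I|\theta_h^Tx_{o,h}|\,|c^T\dot W_h|\,dt<\infty.$$
If $\theta^Tx_o\ne0$ at a continuity point of $K$ in $I$, then $|\theta_h^Tx_{o,h}|$ is bounded away from zero near that point for small $h$. This contradicts (W2). So $\theta^Tx_o=0$ almost everywhere on $I$.

At almost every $t$, $K$ is differentiable and (W3) holds. At such $t$, (10) and (W1) give
$$\Delta x_o=\ell\varsigma\Delta W+O(\tau),\qquad \Delta\theta=-\gamma\varsigma x_oc^T\Delta W+O(\tau^{4/5}).$$
If a polynomial $\varphi(\theta,x_o)$ vanishes almost everywhere on $I$, Taylor's formula and (W3) now imply
$$\ell\nabla_{x_o}\varphi=\gamma(x_o^T\nabla_\theta\varphi)\,c\quad\text{almost everywhere on }I.$$
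Taking $\varphi=\theta^Tx_o$ gives $\ell\theta=\gamma\|x_o\|^2c$. Since $\theta\ne0$ and $\theta^Tx_o=0$, it follows that $c^Tx_o=0$. Taking $\varphi=c^Tx_o$ then gives $\ell c=0$, a contradiction.

*Step 3: the limit.* By Step 2 and (12), the sequences $K_h$ and $\theta_h$ are almost surely equicontinuous. The laws of all the processes are therefore tight. Consider a weak limit, taken jointly with $W$.

The process $W$ is a Brownian motion for the joint filtration, because the approximations up to time $t$ are independent of its increments after $t+h$. In the limit, each parameter has norm at most $\vartheta$, and its process $K$ is constant wherever that norm is less than $\vartheta$. By integration by parts and (W1), $\int x_{o,h}c^TdW_h$ converges to
$$\int x_o\circ c^TdW=\int x_oc^TdW+\tfrac12\ell\varsigma ct.$$
The limit thus solves (3), and uniqueness completes the proof. ∎

## Appendix C: Proof of Lemma 3

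Let $V_0=\zeta^TP\zeta+\|\epsilon\|^2/\gamma$. From (3),
$$dV_0=-\Big(\|\zeta\|^2+\frac{4\eta}{\gamma}\|\epsilon\|^2\Big)dt-\frac2\gamma\epsilon^T(\theta\,dK-\hat\theta\,d\hat K)\le0.\tag{13}$$
Indeed, $\epsilon^T\theta\ge0$ when $\|\theta\|=\vartheta$, and $\epsilon^T\hat\theta\le0$ when $\|\hat\theta\|=\vartheta$. Hence $\zeta$ is bounded.

Write $\langle X\rangle=(1+\|X\|^2)^{1/2}$ and take $\delta\le1$. The constants in $O(\cdot)$ below are deterministic. They may depend on $\delta$, and they have the uniformity stated in the lemma.

*Step 1: the reflection term.* Let $\Omega=\theta x_o^T-x_o\theta^T$. All terms of $d\theta$ parallel to $x_o$ cancel in $(d\theta)x_o^T-x_o(d\theta)^T$. Itô's formula gives
$$d\Omega=-\Omega\,dK+O(\langle X\rangle)\,dt+O(1)\,dW.$$
With $\|\cdot\|_F$ the Frobenius norm, the bounded process $D=\|\Omega\|_F^2/\langle X\rangle^2$ therefore satisfies
$$dD=-2D\,dK+O(1)\,dt+O(1)\,dW.$$
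Consequently
$$\mathbb E\Big(\int_0^TD\,dK\Big)^2\le C.\tag{14}$$

*Step 2: the corrector.* Define the smooth function $\psi(p,w)$ by $\psi(0,w)=0$ and
$$\psi_p(p,w)=\int_{-1}^p\exp(w(p-s))\,(s+\Lambda(w))\,ds.$$
Then $\psi_{pp}-w\psi_p=p+\Lambda(w)$ and $\psi_p(\pm1,w)=0$. In particular, $|\psi_p|\le C(1-p^2)$ for $|p|\le1$ and bounded $w$.

Let $\chi_0$ be smooth with values in $[0,1]$, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. With $p$ as in Remark 2 and $w$ as in (5), set
$$\chi=\chi_0\Big(\frac{\|x_o\|}{\delta\langle X\rangle}\Big),\qquad \Psi(X,\theta)=\frac{3g\vartheta\,\chi}{\gamma\|x_o\|}\,\psi(p,w).$$
On the support of $\chi$, $\|x_o\|$ is comparable to $\langle X\rangle$ and $w$ is bounded. Thus $\Psi$ is smooth, and
$$\partial_X^i\partial_\theta^k\Psi=O(\langle X\rangle^{-1-i}),\qquad i+k\le2.$$

In Itô's formula for $\Psi$, the term $-\gamma x_oc^T(e\,dt+\varsigma\,dW)$ of $d\theta$ acts through the generator (6). It contributes the drift
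$$\chi\vartheta\|x_o\|(p+\Lambda(w))=\chi(\theta^Tx_o-\bar u).$$
By the derivative bounds and the boundedness of $\zeta$, all other drift terms and all martingale coefficients are $O(1)$. Hence
$$d\Psi=\chi(\theta^Tx_o-\bar u)\,dt+O(1)\,dt+O(1)\,dW-\theta^T\nabla_\theta\Psi\,dK.$$
When $\|\theta\|=\vartheta$, we have $D=2\vartheta^2(1-p^2)\|x_o\|^2/\langle X\rangle^2$. The bound on $\psi_p$ then gives $|\theta^T\nabla_\theta\Psi|\le CD$. Since $\Psi$ is bounded, (14) and Doob's inequality yield
$$\mathbb E\sup_{t\le T}\Big|\int_0^t\chi(\theta^Tx_o-\bar u)\,ds\Big|^2\le C.$$

*Step 3: comparison.* We have $|(1-\chi)(\theta^Tx_o-\bar u)|\le2\vartheta\delta\langle X\rangle$. Moreover,
$$\int_0^tb\epsilon^Tx_o\,ds=\zeta(t)-\zeta(0)-\bar A_m\int_0^t\zeta\,ds$$
is bounded on $[0,T]$. It follows that
$$\Big\|X(t)-X(0)-\int_0^tF(X)\,ds\Big\|\le2\vartheta\|b\|\delta\int_0^t\|X\|\,ds+\Xi_0,\qquad\mathbb E\,\Xi_0^2\le C.$$
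Gronwall's inequality bounds $\|X(t)-\Phi_tX(0)\|$ by $C_T(\delta\|X(0)\|+\Xi_0)$, with $C_T$ independent of $\delta$. Replacing $\delta$ by $\delta/C_T$ proves the lemma. ∎

## Appendix D: Proof of Theorem 4

### A. Homogeneous Systems

**Lemma 9.** *Let $\Phi$ be the flow of a globally Lipschitz field that is positively homogeneous of degree one.*

*(i) The system is stable if and only if, for some $T>0$, $\|\Phi_TX\|<\frac14\|X\|$ for all $X\ne0$.*

*(ii) It has no nonzero solution bounded on $\mathbb R$ if and only if, for some $T>0$, $\max_{|t|\le T}\|\Phi_tX\|>4\|X\|$ for all $X\neq0$.*

*(iii) For $T$ as in (ii), let $\bar M_k(X)=\max_{kT\le t\le(k+1)T}\|\Phi_tX\|$. Every solution either tends to zero or satisfies $\bar M_{k+1}>4\bar M_k$ for all large $k$. The system is unstable if and only if the open cone $\mathcal U=\{X:\bar M_1>2\bar M_0\}$ is nonempty.*

*(iv) If the flows of such systems converge uniformly on bounded sets of $(t,X)$ to a stable (respectively unstable) flow, they are eventually stable (respectively unstable).*

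*Proof.* (i) If the system is stable, each unit vector has a neighborhood on which the norm is halved at some positive time. A finite cover of the sphere and homogeneity give uniform exponential decay. The converse follows by iteration.

(ii) If no such $T$ exists, there are unit vectors $X_k$ with $\max_{|t|\le k}\|\Phi_tX_k\|\le4$. A limit point gives a nonzero bounded solution. Conversely, the inequality fails at any point where a nonzero bounded solution is near its supremum.

(iii) Apply (ii) at a point where $\bar M_k$ is attained. For $X\ne0$ this gives
$$\max(\bar M_{k-1},\bar M_{k+1})>4\bar M_k.\tag{15}$$
So either $\bar M_k<\bar M_{k-1}/4$ for all $k\ge1$, or $\bar M_{k+1}>4\bar M_k$ for some $k$ and then for all later $k$. Both assertions follow.

(iv) The conditions in (i)–(iii) are strict inequalities on compact sets. ∎

Fix a sublevel set of $V_0$ that contains the initial state. It is invariant by (13). All estimates below are uniform over initial states in this set and over commands with $|r|\le r_0$. By the Markov property they also hold conditionally on the past $\mathcal F_t$. In particular, Lemma 3 and Chebyshev's inequality give, for all $T',\delta>0$,
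$$\mathbb P\Big(\sup_{0\le\tau\le T'}\|X(t+\tau)-\Phi_\tau X(t)\|>\delta\|X(t)\|\ \Big|\ \mathcal F_t\Big)\le\frac{C}{\langle X(t)\rangle^2}.\tag{16}$$

### B. The Stable Case

Take $T$ from Lemma 9(i) and $\delta=1/4$ in Lemma 3. Then
$$\big(\mathbb E\|X((k+1)T)\|^2\big)^{1/2}\le\tfrac12\big(\mathbb E\|X(kT)\|^2\big)^{1/2}+C.$$
The second moments are therefore bounded at the times $kT$. Lemma 3 bounds them at intermediate times.

### C. The Unstable Case

Take $T$ from Lemma 9(ii), and define
$$X_k=X(kT),\qquad M_k=\max_{kT\le t\le(k+1)T}\|X(t)\|,\qquad\Sigma_k=\sum_{i=0}^k\langle X_i\rangle^{-2}.$$
Let $\mathcal D$ be the event $\liminf_{t\to\infty}t^{-1}\log\|X(t)\|>0$. Let $E_k$ be the event that
$$\|X(kT+\tau)-\Phi_\tau X_k\|\le\tfrac14\|\Phi_\tau X_k\|\quad\text{for }0\le\tau\le3T.$$
Since $F$ is Lipschitz, $\|\Phi_\tau X_k\|$ is comparable to $\|X_k\|$ on this interval. Thus (16) gives $\mathbb P(E_k^c\mid\mathcal F_{kT})\le C_1\langle X_k\rangle^{-2}$.

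On $E_k$, any two values of $\|X\|$ on $[kT,(k+3)T]$ are within a fixed factor $C_2\ge1$. Also, since $4\cdot\frac35>2$, (15) gives on $E_k$
$$\max(M_k,M_{k+2})\ge2M_{k+1}.\tag{17}$$

*Step 1: the state returns or diverges.* Choose $R_0$ with $7C_1C_2^2/R_0^2\le1/2$. Let $N$ be the first $k\ge0$ with $\|X_k\|\le R_0$. Let $\mathcal G$ be the event that $E_k$ holds for all $k<N$.

Suppose that $k<N$ and that $E_0,\dots,E_{k-1}$ hold. Let $M_{i_0}$ be the smallest of $M_0,\dots,M_k$. Applying (17) outward from $i_0$ gives $M_i\ge2^{|i-i_0|-1}R_0$ for $0\le i\le k$. Hence $\Sigma_k\le B$, where $B=7C_2^2/R_0^2$.

Since $\Sigma_k$ is $\mathcal F_{kT}$-measurable, considering the first failure gives
$$\mathbb P(\mathcal G^c)\le\sum_k\mathbb P(E_k^c,\ \Sigma_k\le B)\le C_1\,\mathbb E\sum_k\langle X_k\rangle^{-2}\mathbf 1_{\{\Sigma_k\le B\}}\le C_1B\le\tfrac12.\tag{18}$$
On $\mathcal G\cap\{N=\infty\}$, the sequence $M_k>R_0$ cannot halve forever. By (17) it eventually at least doubles at every step. Thus $\mathcal G\cap\{N=\infty\}\subset\mathcal D$.

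*Step 2: large states in $\mathcal U$ diverge with probability at least $1/2$.* Suppose $X(0)\in\mathcal U$ and $\|X(0)\|>C_2R_0$. On $\mathcal G$, the event $E_0$ holds and gives $M_1>M_0$.

If $E_0,\dots,E_k$ hold, then (17) shows that $M_0,\dots,M_{k+2}$ is increasing. Hence $\|X_{k+1}\|\ge M_0/C_2>R_0$. By induction $N=\infty$ on $\mathcal G$, and so $\mathbb P(\mathcal D)\ge1/2$.

*Step 3: such states can be reached.* Call $\xi\in\mathbb R^{2n}$ *accessible* if the following holds. For every $\delta>0$ and every sufficiently large $R$, there are $t\ge0$ and $p_0>0$ such that
$$\mathbb P(\|X(t)-R\xi\|\le\delta R)\ge p_0\quad\text{whenever }\|X(0)\|\le R_0.$$
The accessible set is closed and contains $0$. By Lemma 3 it is forward invariant under $\Phi$.

If $(x,z)$ is accessible, then so is $(x,z')$ for every $z'$. To see this, require $\ell\varsigma(W(t+s)-W(t))$ to stay within distance $1$ of $R(z'-z)s/\tau$ for $0\le s\le\tau$. This event has positive probability and is independent of $\mathcal F_t$. On it, Gronwall's inequality gives $\|X\|=O(R)$ uniformly in $\tau\le1$. The drift therefore moves $X$ by only $O(\tau R)$, and we may take $\tau$ small. The accessible set thus has the form $\mathcal A\times\mathbb R^n$.

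For fixed $x$, the continuous function $s\mapsto\bar u(x,sc)$ tends to $\pm\infty$ as $s\to\pm\infty$, so it takes every real value $v$. By forward invariance, $A_px+bv$ is tangent to $\mathcal A$ at every $x\in\mathcal A$, for every $v$.

Nagumo's theorem [19] states that a closed set is forward invariant under a Lipschitz field that is everywhere tangent to it. Hence $\mathcal A$ is invariant under $\dot x=A_px+bv$ for all piecewise constant $v$. It therefore contains the controllable subspace $\mathcal C$ of $(A_p,b)$.

On $\mathbb R^n/\mathcal C$, the matrix $A_p$ acts as the Hurwitz matrix $A_m$. Take a growing solution of (5), normalize it at the times $kT$, and pass to a limit point. That point lies in $\mathcal C\times\mathbb R^n$ and satisfies $\bar M_1\ge4\bar M_0$. So $\mathcal U$ contains an accessible point.

*Step 4: probability one.* Steps 2 and 3 give $p_1>0$ such that $\mathbb P(\mathcal D)\ge p_1$ whenever $\|X(0)\|\le R_0$. From any initial state, Step 1 then gives
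$$\mathbb P(\mathcal D)\ge\mathbb P(\mathcal G,\ N=\infty)+p_1\mathbb P(N<\infty)\ge p_1/2.$$
The event $\mathcal D$ is unchanged by time shifts, so $\mathbb P(\mathcal D\mid\mathcal F_t)\ge p_1/2$ for all $t$. By Lévy's zero–one law, $\mathbb P(\mathcal D)=1$.

Finally, $x_o=x_m+\zeta$ and $dx_m=(\bar A_mx_m+\ell x+br)\,dt+\ell\varsigma\,dW$, with $\bar A_m$ Hurwitz and $\zeta$ bounded. If $x$ grew subexponentially, so would $X$. This proves the assertion about $x$. ∎

## Appendix E: Proof of Theorem 6

By Theorem 4, it suffices to classify (5).

*(i)* For $\alpha\in[0,1]$,
$$w\Lambda(w)\ge\alpha|w|-\alpha^2.\tag{19}$$
For $|w|\ge2$ this follows from $w\Lambda(w)\ge|w|-1$. For $|w|\le2$ it follows from $w\Lambda(w)\ge w^2\Lambda(2)/2\ge w^2/4$.

Take $\alpha=\|\theta^*\|/\vartheta$. Since $c^Te=\vartheta\|x_o\|w/(3g)$ when $x_o\ne0$, (19) gives
$$2c^Te\,(\bar u-\theta^{*T}x_o)\le\frac{2\vartheta^2\alpha^2}{3g}\|x_o\|^2=\mu\|c\|^2\|\theta^*\|^2\|x_o\|^2.$$
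This inequality is trivial when $x_o=0$. Now $\dot e=\bar A_me-b\theta^{*T}e+b(\bar u-\theta^{*T}x_o)$, so Assumption 2 yields
$$\frac{d}{dt}e^TPe\le-\tfrac12\|e\|^2+\mu\|c\|^2\|\theta^*\|^2\|x_o\|^2.\tag{20}$$

On every interval $[0,t]$, we have $\|x_o\|_{L_2}\le\ell\beta\|e\|_{L_2}+C$. The integral formula for $P$ gives $\|P\|\le m^2/(2\ell)$. Hence $\mu<\mu_-$ implies
$$\mu\|c\|^2\|\theta^*\|^2\ell^2\beta^2<\tfrac12.$$
Integrating (20) shows that $e,x_o\in L_2$. Then $X,\dot X\in L_2$, so $X\to0$ and (5) is stable.

*(ii)* Put $\xi=(j\omega I-\bar A_m)^{-1}b$. The Lyapunov equation gives $\|\xi\|^2=2\operatorname{Re}H(j\omega)$. Hence $|H|^2\le\|c\|^2\|\xi\|^2\le2\|c\|^2|H|$, and so $|H|\le2\|c\|^2$. By (4), (7) and (9),
$$g\sup_\omega|G(j\omega)|\le\mu_+/\mu<1.\tag{21}$$

Replace $\bar u$ in (5) by $\alpha\bar u$, with $\alpha\in[0,1]$. Let $X$ be a solution bounded on $\mathbb R$. Multiply $X$, $e$ and $\alpha\bar u$ by $\exp(-\delta|t|)$ to obtain $X_\delta,e_\delta,u_\delta\in L_2(\mathbb R)$. These satisfy
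$$\dot X_\delta=\mathcal M(0)X_\delta+(b,0)u_\delta-\delta\operatorname{sgn}(t)X_\delta.$$
The matrix $\mathcal M(0)$ has no imaginary eigenvalue. Plancherel's theorem gives, with $C$ independent of $\delta$,
$$\begin{aligned}
\|c^Te_\delta\|_{L_2}&\le\sup_\omega|G(j\omega)|\,\|u_\delta\|_{L_2}+C\delta\|X_\delta\|_{L_2},\\
\|X_\delta\|_{L_2}&\le C\|u_\delta\|_{L_2}+C\delta\|X_\delta\|_{L_2}.
\end{aligned}$$
Together with $|u_\delta|\le g|c^Te_\delta|$ and (21), these imply $\|X_\delta\|_{L_2}\le C'\delta\|X_\delta\|_{L_2}$. Taking $\delta$ small gives $X=0$.

Every $\alpha\in[0,1]$ therefore gives a system that is either stable or unstable. Both sets of $\alpha$ are open by Lemma 9(iv), so the type is the same for all $\alpha$. At $\alpha=0$, the system is stable exactly when $A_p$ is Hurwitz. ∎

## Appendix F: Proof of Theorem 7

Here $c=1/(2(\sigma+\ell))$. Since $\vartheta\ge a+\sigma$ and $\ell>a$, we have $q<1$.

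*The averaged system.* The direction of a nonzero solution of (5) moves on the projective line. The direction $x_o=0$ is not a rest point. Elsewhere use the coordinate $\lambda=\dot x_o/x_o=\ell e/x_o-\sigma$. Eliminating $x$ gives
$$\ddot x_o=(a-\sigma-\ell)\dot x_o+a(\sigma+\ell)x_o+\ell\bar u.$$
Since $\Lambda$ is odd, this is equivalent to $\dot\lambda=-Q(\lambda)$.

We have $Q(-\sigma)<0<Q(a)$, so rest points exist. The direction of every solution thus converges to a zero of $Q$ in each time direction, and that zero is its exponential rate. Moreover, $Q'>0$ on $[0,\infty)$, and
$$Q(0)=\ell\vartheta\Big[\Lambda\Big(\frac{4\sigma q}{a\mu}\Big)-q\Big].$$

If $\mu<\mu^*$, then $Q(0)>0$. All zeros are negative, so (5) is stable.

If $\mu>\mu^*$, then $Q(0)<0$. The only nonnegative zero is $\lambda^*\in(0,a)$, and it attracts from both sides. A nonzero solution that is bounded as $t\to-\infty$ must have $\lambda^*$ as its backward limit, which forces $\lambda\equiv\lambda^*$. Every such solution is a multiple of
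$$\exp(\lambda^*t)\,(\lambda^*+\sigma+\ell,\ \ell).\tag{22}$$
Hence (5) is unstable. Theorem 4 applies in both cases.

*The rate.* Let $\mu>\mu^*$, and use the notation of Appendix D. Divergence implies $\Sigma_\infty<\infty$ almost surely.

Fix $\delta$, $T'$ and any $B$. As in (18), the expected number of indices $k$ for which $\Sigma_k\le B$ and the event in (16) occurs at $t=kT$ is finite. So, almost surely, for all rational $\delta,T'>0$ that event occurs only finitely often. In particular, $E_k$ holds for all large $k$. By (17) and divergence, $M_{k+1}\ge2M_k$ for all large $k$.

It follows that every subsequence of the paths $X(kT+\cdot)/\|X_k\|$ has a further subsequence converging locally uniformly on $\mathbb R$. The limit is a nonzero solution of (5) that tends to zero as $t\to-\infty$, so it is a multiple of (22). Therefore
$$\frac{\|X_{k+1}\|}{\|X_k\|}\to\exp(\lambda^*T),\qquad \frac{x(t)}{x_o(t)}\to\frac{\lambda^*+\sigma+\ell}{\ell}.$$
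This gives $t^{-1}\log|x(t)|\to\lambda^*$. ∎

## Appendix G: Proof of Theorem 8

The gain $g$ is fixed and $|\bar u|\le g|c^Te|$. Solutions of (5) with bounded initial states are therefore Lipschitz on bounded time intervals, uniformly in $\vartheta$. Consider a uniform limit of such solutions as $\vartheta\to\infty$. It satisfies $\dot x_o=A_mx_o+\ell e$.

At times where the limit has $x_o\ne0$, the inputs $\bar u$ converge to $-gc^Te$, because $\Lambda'(0)=1/3$. At almost every time where $x_o=0$, we have $\dot x_o=0$ and hence $e=0$. There the inputs converge to $0=-gc^Te$.

By dominated convergence, the limit solves $\dot X=\mathcal M(g)X$. The flows thus converge to $\exp(\mathcal M(g)t)$ uniformly on bounded sets. This linear system has no imaginary eigenvalue, so it is stable if $\mathcal M(g)$ is Hurwitz and unstable otherwise. Lemma 9(iv) and Theorem 4 complete the proof. ∎
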